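\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{A Short Stability Proof for Maximum Weight Allocation in Loss Tolerant eMBMS with I.I.D.\ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicast video stream remains usable when some of its packets are lost. Zuhra, Chaporkar and Karandikar encode the loss tolerance of each user in a token queue. Their main result is that two Maximum Weight (MW) policies keep the expected queue lengths bounded whenever any policy can. We give a short, self-contained proof of this result. We assume that channel states are independent and identically distributed (i.i.d.) over time and that all loss tolerances are positive; both conditions are implicit in the original proof. One convexity inequality and an induction show that, from an empty start, the expected hyperbolic cosine of the scaled queue norm never exceeds $2$. The proof treats both policies together and allows the competing policy to be offline. It needs no Markov chain theory, auxiliary randomized policy, drift threshold or remainder estimate. We also show that if one user tolerates no loss, both policies can fail to stabilize a stabilizable system.
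\end{abstract}

\section{Introduction} \label{sec:intro}
When many users in a cell watch the same video, evolved Multimedia Broadcast Multicast Services (eMBMS) let them share one Physical Resource Block (PRB). Some User Equipments (UEs) in the group may be unable to decode the shared transmission. Since video can absorb some loss, the base station only has to reach each UE in a prescribed fraction of the sub-frames.

In~\cite{zck}, Zuhra, Chaporkar and Karandikar track these requirements with token queues. They propose an MW policy $\Gamma_0$ and a priority variant $\Gamma_P$. Their main result is that $\Gamma_0$ is throughput optimal \cite[Theorem~3]{zck}, and they prove the same for $\Gamma_P$ \cite[Theorem~4]{zck}. Stability there means that the expected queue lengths are bounded \emph{uniformly in time}, which is more than a bound on their time average.

This paper gives a direct proof of both theorems, for i.i.d.\ channels and positive tolerances. The idea is to read the usual bound on the squared queue norm as the mean square of a one-dimensional step of fixed length. For such a step, the addition formula gives the change in a hyperbolic cosine exactly.

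\subsection{Related Literature}
MW scheduling and its analysis by a quadratic Lyapunov function are due to Tassiulas and Ephremides~\cite{te}. The proof in~\cite{zck} follows their plan. It describes the stability region by a linear program, builds a randomized policy from a solution, argues that the queues form an irreducible Markov chain, and applies Foster's theorem. The outcome is positive recurrence. Bounded expectations need a further step, because a positive recurrent chain can have an infinite stationary mean.

In~\cite{neelybook}, Neely avoids Markov chains by summing the quadratic drift over time. This argument is very short, but it bounds the time average of the expected queue lengths and does not give the stability defined in~\cite{zck}. We borrow from~\cite{neelybook} the device of allowing an additive error in the maximization.

Bounds that hold at every time usually come from the drift theorems of Hajek~\cite{hajek} or of Pemantle and Rosenthal~\cite{pr}. In~\cite{es}, Eryilmaz and Srikant use Hajek's theorem to analyze MW in steady state. The work closest to ours, and the shortest route to a uniform bound that we know of, is that of Wei, Yu and Neely \cite[Lemmas~5 and~6]{wyn}, which relies on \cite[Lemma~4]{neely}. It assumes a randomized policy with positive slack and derives the quadratic drift. It then bounds the increments of the queue norm, converts the quadratic drift into a drift of the norm above a threshold, expands an exponential with a remainder, and treats the two sides of the threshold separately. Our Lemma~\ref{lemma:step} replaces these four steps. The recent bounds on queue peaks by Liang, Tang and Xu~\cite{ltx} also work with a threshold. Like them, we express slack direction by direction.

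Our other ingredients are classical. Bounding the backlog of every policy from below by projecting onto one direction is standard in heavy traffic analysis~\cite{stolyar,es}. Bounding a convex function by a chord is Hoeffding's device~\cite{hoeffding}. Reduction to low dimension and the hyperbolic cosine of a norm are known tools for vector-valued martingales; see Kallenberg and Sztencel~\cite{ks} and Pinelis~\cite{pinelis}. For a martingale, the first-order term averages to zero. Here we keep that term, and it supplies the contraction that proves stability. We have not seen MW analyzed in this way.

\subsection{Contributions}
Stability and exponential tails of MW under positive slack are known, so the main contribution is the proof. For channel states that are i.i.d.\ over time, we obtain the following.

$\bullet$ We prove Theorems~3 and~4 of~\cite{zck} by one induction, with an explicit bound at every time. The proof covers the set $\Lambda^\circ$ that~\cite{zck} adopts as the stability region.

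$\bullet$ When all tolerances are positive, the same proof covers every arrival rate vector that some policy, online or offline, can stabilize. No description of the stability region is needed.

$\bullet$ We show that positivity of the tolerances cannot be dropped from the last statement. Even without it, both policies keep all average losses at or below the tolerances whenever some policy does.

Sections~\ref{sec:system} and~\ref{sec:problem} recall the model and the problem. Section~\ref{sec:queueing} introduces the token queues, Section~\ref{sec:allocation} states the results on the two policies, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix. Appendices~\ref{proof:slack} to~\ref{proof:main} contain the whole proof of the main theorem.

\section{System Model} \label{sec:system}
We use the model of~\cite{zck}. A cell has $M$ UEs, divided into $L$ multicast groups, and $N$ PRBs. In each sub-frame $t=0,1,\ldots$, a feasible allocation gives each group at most one PRB and gives no PRB to two groups. A UE is \emph{served} if its group receives a PRB on which that UE can decode the group's stream.

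The channel state $C[t]$ lies in a finite set and determines which UEs can decode on which PRBs. Each feasible allocation yields a service vector in $\{0,1\}^M$, whose $k$th entry indicates whether UE $k$ is served. Let $\V(C)$ be the set of service vectors available in state $C$. Our stability proof uses only that $\V(C)$ is a non-empty subset of $\{0,1\}^M$.

Throughout, the states $C[t]$ are i.i.d.\ over time with law $g$. Within a sub-frame, any dependence across UEs and PRBs is allowed. The proofs in~\cite{zck} use independence over time when they treat the queues as a Markov chain and compute its drift, and we make no claim without it.

We write $x\cdot y$ for the inner product, $\|x\|$ for the Euclidean norm and $x^+$ for the entrywise positive part. Vector inequalities are entrywise.

\section{Problem Definition} \label{sec:problem}
\begin{mydef}
Policy: A policy selects a service vector $\mu[t]\in\V(C[t])$ for every $t$. It may be randomized, and it may know all future channel states and token arrivals. It is online if its choice in sub-frame $t$ depends only on the channel states and arrivals up to $t$ and on independent randomness.
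\end{mydef}

\begin{mydef} \label{def:loss}
Loss requirement: UE $k$ has a tolerance $\tilde\ell_k\in[0,1]$. A policy meets the tolerances if, almost surely,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}(1-\mu_k[t])\le\tilde\ell_k
\quad\text{for all }k.
\]
\end{mydef}

The aim is an online policy that meets the tolerances whenever this is possible. The corresponding definition in~\cite{zck} has a strict inequality. This difference plays no part in the stability theorems, which concern only the queues defined next.

\section{Queueing System for Loss Tolerant Multicast} \label{sec:queueing}
\subsection{Construction}
Put $\lambda_k=1-\tilde\ell_k$. In sub-frame $t$, the queue of UE $k$ receives $A_k[t]\in\{0,1\}$ tokens, where $\E A_k[t]=\lambda_k$. The variables $A_k[t]$ are independent of one another and of the channel process. The queue lengths evolve by
\begin{equation} \label{eq:queue}
Q[t+1]=\bigl(Q[t]+A[t]-\mu[t]\bigr)^+ .
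\end{equation}
Under an online policy, $Q[t]$ is independent of $(A[t],C[t])$. We take $Q[0]=0$; other initial states are covered at the end of Appendix~\ref{proof:main}. We exclude the trivial case $\lambda=0$.

\begin{mydef}
Stability: A policy stabilizes the system if $\sup_t\E Q_k[t]<\infty$ for all $k$. The vector $\lambda$ is stabilizable if some policy does so.
\end{mydef}

Let $\Lambda^\circ$ be the set of $\lambda$ for which there are $\delta>0$ and probability distributions $(w_{\nu C})_\nu$ on the sets $\V(C)$ with
\begin{equation} \label{eq:lp}
\sum_C g(C)\sum_{\nu\in\V(C)}w_{\nu C}\,\nu=\lambda+\delta\mathbf 1 .
\end{equation}
After their Theorem~1, the authors of~\cite{zck} adopt $\Lambda^\circ$ as the stability region, and they prove their Theorems~3 and~4 for $\lambda\in\Lambda^\circ$. Note that \eqref{eq:lp} forces $\lambda_k<1$ for all $k$, that is, positive tolerances.

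\subsection{Slack of a Stabilizable System}
The queue vector always points along a direction in the compact set
\[
\U=\{u\ge0:\ \|u\|=1,\ u_k=0\text{ whenever }\lambda_k=0\}.
\]
For $u\in\U$, the least possible net input in direction $u$ is
\begin{equation} \label{eq:xi}
\xi_t(u)=u\cdot A[t]-\max_{\nu\in\V(C[t])}u\cdot\nu .
\end{equation}
For fixed $u$, these variables are i.i.d.\ over $t$ and do not depend on the policy. Each is the inner product of $u$ with a vector in $\{-1,0,1\}^M$, so $|\xi_t(u)|\le\sqrt M$.

\begin{lemma} \label{lemma:slack}
Suppose that either
\begin{enumerate}
\item[(i)] $\lambda\in\Lambda^\circ$, or
\item[(ii)] $\lambda$ is stabilizable and $\lambda_k<1$ for all $k$.
\end{enumerate}
Then there is a $\delta>0$ such that
\begin{equation} \label{eq:slack}
\E\,\xi_t(u)\le-\delta\quad\text{for all }u\in\U .
\end{equation}
In case (i), one can take the $\delta$ of~\eqref{eq:lp}.
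\end{lemma}
\begin{proof}
See Appendix~\ref{proof:slack}.
\end{proof}

\section{Stability of the Resource Allocation Algorithms} \label{sec:allocation}
\subsection{The Maximum Weight Policy $(\Gamma_0)$}
The policy $\Gamma_0$ maximizes $Q[t]\cdot\nu$ over $\nu\in\V(C[t])$, with ties broken by any online rule. It is the case $b=0$ of the following definition.

\begin{mydef}
$b$-MW policy: For a constant $b\ge0$, an online policy is $b$-MW if, in every sub-frame,
\begin{equation} \label{eq:mw}
Q[t]\cdot\mu[t]\ge\max_{\nu\in\V(C[t])}Q[t]\cdot\nu-b .
\end{equation}
\end{mydef}

The key inequality holds on every sample path, for small and large queues alike. Its right side is linear in $\xi_t(u)$, so only the mean in~\eqref{eq:slack} will matter.

\begin{lemma} \label{lemma:step}
Under a $b$-MW policy, let $a=\sqrt{M+2b}$ and write $Q[t]=zu$ with $z=\|Q[t]\|$ and $u\in\U$. (If $z=0$, use any fixed $u\in\U$.) Then, for every $\theta>0$,
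\begin{multline} \label{eq:step}
\cosh(\theta\|Q[t+1]\|)\le\cosh(\theta a)\cosh(\theta z)\\
+\frac{\xi_t(u)}{a}\sinh(\theta a)\sinh(\theta z).
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{proof:step}.
\end{proof}

\begin{theorem} \label{theorem:main}
Let the channel states be i.i.d.\ over time. Suppose that $\lambda\in\Lambda^\circ$, or that $\lambda$ is stabilizable and all tolerances are positive. Then every $b$-MW policy, and in particular $\Gamma_0$, stabilizes the system. With $Q[0]=0$ and $\delta$ as in Lemma~\ref{lemma:slack}, we have for all $t$
\[
\E\cosh\!\left(\frac{\delta\|Q[t]\|}{M+2b}\right)\le2,
\qquad
\E\|Q[t]\|\le\frac{\sqrt2\,(M+2b)}{\delta}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}

\subsection{The Priority Policy $(\Gamma_P)$}
Fix $s>0$ and a positive integer $\kappa$. Let $c_k[t]$ be the number of consecutive sub-frames just before $t$ in which UE $k$ was not served, capped at $\kappa$. The policy $\Gamma_P$ maximizes
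\[
Q[t]\cdot\nu+s\sum_{k=1}^M(c_k[t]+1)\nu_k
\]
over $\nu\in\V(C[t])$. The second term lies in $[0,M(\kappa+1)s]$ for every $\nu$. Hence $\Gamma_P$ satisfies~\eqref{eq:mw} with $b=M(\kappa+1)s$, and no separate proof is needed.

\begin{corollary}
Under the hypotheses of Theorem~\ref{theorem:main}, $\Gamma_P$ stabilizes the system for every $s$ and $\kappa$.
\end{corollary}

\subsection{Zero Tolerance and the Loss Requirements}
The two results here are not used in the proof of Theorem~\ref{theorem:main}. The first shows that the theorem does not extend to all stabilizable vectors.

\begin{proposition} \label{prop:example}
There is a cell with two UEs and i.i.d.\ channel states in which $\lambda=(1,1/4)$ is stabilizable, but no $b$-MW policy stabilizes the system.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:example}.
\end{proof}

This failure does not affect the average losses, as Lemma~\ref{lemma:step} also shows.

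\begin{theorem} \label{theorem:loss}
Let the channel states be i.i.d.\ over time, and let $\tilde\ell\in[0,1]^M$. If some policy meets the tolerances in the sense of Definition~\ref{def:loss}, then every $b$-MW policy meets them.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:loss}.
\end{proof}

\section{Conclusions} \label{sec:conclusion}
For i.i.d.\ channels and positive tolerances, the throughput optimality of both policies of~\cite{zck} rests on one scalar quantity, the net input $\xi_t(u)$. Its partial sums bound the backlog of every policy from below, so stabilizability forces its mean to be negative. The same quantity bounds from above the change in the hyperbolic cosine of the MW queue norm. An induction then gives an explicit bound at all times.

\appendix

\subsection{Proof of Lemma~\ref{lemma:slack}} \label{proof:slack}
\begin{proof}
Fix $u\in\U$.

(i) A maximum is at least an average. So \eqref{eq:lp} gives
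\[
\E\,\xi_t(u)\le u\cdot\lambda-u\cdot(\lambda+\delta\mathbf 1)=-\delta\sum_ku_k\le-\delta .
\]

(ii) Let $Y[t]$ be the queue vector of a stabilizing policy. By~\eqref{eq:queue} and~\eqref{eq:xi}, on every sample path and whatever that policy knows,
\[
u\cdot Y[T]\ge\sum_{t<T}\xi_t(u).
\]
The summands are bounded and i.i.d. Since arrivals and channels are independent, their variance is at least $\sum_ku_k^2\lambda_k(1-\lambda_k)>0$. If their mean were non-negative, the central limit theorem would give $\liminf_T P(u\cdot Y[T]\ge\sqrt T)>0$. As $u\cdot Y[T]\ge0$, its expectation would tend to infinity, contrary to stability. So the continuous function $u\mapsto\E\,\xi_t(u)$ is negative on the compact set $\U$. Take $-\delta$ to be its maximum.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:step}} \label{proof:step}
\begin{proof}
Put $\xi=\xi_t(u)$ and $p=(1+\xi/a)/2$. Since $|\xi|\le a$, we have $p\in[0,1]$. By~\eqref{eq:queue} and~\eqref{eq:mw},
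\begin{align*}
\|Q[t+1]\|^2&\le z^2+2\,Q[t]\cdot(A[t]-\mu[t])+M\\
&\le z^2+2z\xi+a^2\\
&=p(z+a)^2+(1-p)(z-a)^2 .
\end{align*}
The function $x\mapsto\cosh(\theta\sqrt x)=\sum_{n\ge0}\theta^{2n}x^n/(2n)!$ is increasing and convex on $[0,\infty)$. Applying it, and using that $\cosh$ is even, we get
\begin{multline*}
\cosh(\theta\|Q[t+1]\|)\\
\le p\cosh(\theta z+\theta a)+(1-p)\cosh(\theta z-\theta a).
\end{multline*}
By the addition formula and $2p-1=\xi/a$, this is~\eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:main}} \label{proof:main}
\begin{proof}
Take $\theta=\delta/a^2$, and put
\[
\varepsilon=\theta a=\delta/a,\quad \gamma=\cosh\varepsilon,\quad v_t=\E\cosh(\theta\|Q[t]\|).
\]
Since $\delta\le\sqrt M\le a$, we have $1<\gamma\le\cosh1<2$.

In~\eqref{eq:step}, $z$ and $u$ are functions of $Q[t]$, which is independent of $(A[t],C[t])$. So \eqref{eq:slack} gives $\E[\xi_t(u)/a\mid Q[t]]\le-\varepsilon$. Also $\sinh x\ge\cosh x-1$ for $x\ge0$, and $\varepsilon\sinh\varepsilon\ge2(\gamma-1)$ by comparing power series. Taking expectations in~\eqref{eq:step}, we obtain
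\begin{align}
v_{t+1}&\le\gamma v_t-\varepsilon\sinh(\varepsilon)\,\E\sinh(\theta\|Q[t]\|)\nonumber\\
&\le\gamma v_t-2(\gamma-1)(v_t-1)\nonumber\\
&=2+(2-\gamma)(v_t-2). \label{eq:rec}
\end{align}
As $v_0=1$, induction gives $v_t\le2$ for all $t$. Finally, $\cosh x\ge1+x^2/2$ gives $\E\|Q[t]\|^2\le2/\theta^2$, and so $\E\|Q[t]\|\le\sqrt2/\theta$.
\end{proof}

\emph{Other initial states.} Stability also holds from any fixed $Q[0]\ge0$. The proof of Lemma~\ref{lemma:slack} is unchanged. Queues with $\lambda_k=0$ never grow, so replace their entries in $Q[t]$ by zero. The resulting vector satisfies~\eqref{eq:queue}, and it satisfies~\eqref{eq:mw} with $b$ increased by the total initial length of those queues. For this vector, \eqref{eq:rec} gives $v_t\le\max(2,v_0)$.

\subsection{Proof of Proposition~\ref{prop:example}} \label{proof:example}
\begin{proof}
Put the two UEs in different groups, and take two PRBs and three equally likely channel states.

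$\bullet$ In $C_1$, both UEs decode on both PRBs.

$\bullet$ In $C_2$, both decode on the first PRB only, so either can be served but not both.

$\bullet$ In $C_3$, UE~1 decodes on both PRBs and UE~2 on neither.

Consider the policy that always serves UE~1 and also serves UE~2 in state $C_1$. Queue~1 stays empty. Queue~2 has arrival probability $1/4$ and service probability $1/3$, so it is stable by Theorem~\ref{theorem:main} with $M=1$. Thus $\lambda$ is stabilizable.

Now use a $b$-MW policy. Since $A_1[t]=1$, the length $Q_1[t]$ never decreases. Fix positive integers $n$ and $m>n+b$. Almost surely, the following pattern occurs infinitely often: $m$ sub-frames in state $C_3$, each with a token for UE~2, and then a sub-frame $t$ in state $C_2$. At such a time, $Q_2[t]\ge m$. If $Q_1[t]\le n$, then \eqref{eq:mw} forces the policy to serve UE~2, and $Q_1$ increases by one. So $Q_1$ eventually exceeds every $n$. By monotone convergence, $\E Q_1[t]\to\infty$.
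\end{proof}

\subsection{Proof of Theorem~\ref{theorem:loss}} \label{proof:loss}
\begin{proof}
Let $\nu[t]$ be the service vectors of a policy that meets the tolerances. For $u\in\U$, we have $\xi_t(u)\le u\cdot(A[t]-\nu[t])$. Averaging over $t$ and using the strong law of large numbers gives $\E\,\xi_t(u)\le0$. Under a $b$-MW policy, the last term of~\eqref{eq:step} therefore has non-positive mean, and
\[
\E\cosh(\theta\|Q[T]\|)\le(\cosh\theta a)^T\le e^{\theta^2a^2T/2}.
\]
Take $\theta=1/(a\sqrt T)$ and use $\cosh x\ge x^4/24$. This gives $\E\|Q[T]\|^4\le24\sqrt e\,a^4T^2$. Hence $\sum_{T\ge1}\|Q[T]/T\|^4$ has finite mean, and $Q[T]/T\to0$ almost surely. By~\eqref{eq:queue},
\[
\frac1T\sum_{t<T}\mu[t]\ge\frac1T\sum_{t<T}A[t]-\frac{Q[T]}{T}.
\]
The right side tends to $\lambda=\mathbf 1-\tilde\ell$ almost surely, so the tolerances are met.
\end{proof}

\begin{thebibliography}{13}
\bibitem{zck} S.~ul Zuhra, P.~Chaporkar, and A.~Karandikar, ``Resource allocation for loss tolerant video streaming in eMBMS,'' arXiv:1903.07904, 2019.

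\bibitem{te} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, pp.~1936--1948, 1992.

\bibitem{neelybook} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, pp.~502--525, 1982.

\bibitem{pr} R.~Pemantle and J.~S. Rosenthal, ``Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$,'' \emph{Stochastic Process. Appl.}, vol.~82, pp.~143--155, 1999.

\bibitem{es} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol.~72, pp.~311--359, 2012.

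\bibitem{wyn} X.~Wei, H.~Yu, and M.~J. Neely, ``A probabilistic sample path convergence time analysis of drift-plus-penalty algorithm for stochastic optimization,'' arXiv:1510.02973, 2015.

\bibitem{neely} M.~J. Neely, ``Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs,'' arXiv:1411.4740, 2014.

\bibitem{ltx} H.~Liang, C.~Tang, and Y.~Xu, ``Finite-time queue peak laws in stochastic networks: Logarithmic scaling after geometric thresholds,'' arXiv:2606.18218, 2026.

\bibitem{stolyar} A.~L. Stolyar, ``MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic,'' \emph{Ann. Appl. Probab.}, vol.~14, pp.~1--53, 2004.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{ks} O.~Kallenberg and R.~Sztencel, ``Some dimension-free features of vector-valued martingales,'' \emph{Probab. Theory Related Fields}, vol.~88, pp.~215--247, 1991.

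\bibitem{pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, pp.~1679--1706, 1994.
\end{thebibliography}

\end{document}
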